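\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\Large Two discount rates, ties and inverse optimal stopping\\ without the indifference index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A project pays a running reward, which is a one-dimensional diffusion with an inaccessible upper boundary, until it is abandoned for a salvage value $\theta$. Klimmek showed that its value, as a function of $\theta$, leaves the diffusion undetermined, and that the missing information is the indifference (Gittins) index. We show that a second valuation can replace the index. Given the starting point and two discount rates, the two value functions determine both the scale function and the speed measure below the starting point. No threshold is observed and no smoothness is assumed. For non-negative rewards, any one of the three given numbers can be traded for a tie, that is, a pair of salvage values at which the two investors stop at the same unobserved level. Two ties alone determine the rates, the starting point and the diffusion below it, up to the unit of time. These counts are sharp. We also characterise the pairs of differentiable value functions that can occur. The proofs rest on a cooperative planar differential equation from which the unknown diffusion has been eliminated.

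\smallskip\noindent{\small{\bf AMS MSC 2020}: 60G40; 60J60; 34A55}
\end{abstract}

\section{Introduction}

Suppose that a project pays a running reward driven by a time-homogeneous diffusion, and that its owner may abandon it at any time in return for a salvage value $\theta$. The forward problem is to find the value $V(\theta)$ of the project for a fixed starting point. This is the retirement problem of dynamic allocation theory, see Whittle \cite{Whittle} and Karatzas \cite{Karatzas}. The salvage value at which the owner is just willing to stop in a given state is the Gittins index, or indifference index, of that state.

The inverse problem is to recover the diffusion from $V$. For problems without a running reward it was solved by Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH} and Hobson and Klimmek \cite{HK}. In these articles the drift is prescribed, so that there is one unknown function. Klimmek \cite{Klimmek} allowed a running reward and left both the scale function and the speed measure free. He found that the consistent diffusions are then parametrised by a whole function, the indifference index. One of his motivating examples is a regulator who sees a schedule of bids for a project and wants to know the model behind them. To apply his result the regulator must also learn where the bidder would stop, for every value of the parameter.

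A regulator will often have something else, namely the bids of a second investor with a different cost of capital. This article asks whether a second valuation can take the place of the index. It also asks whether the two costs of capital need to be known. We study the standard problem of \cite{Klimmek}, in which the terminal reward is the parameter itself, with a continuous and strictly monotone running reward. The two investors are assumed to share a model.

The difficulty is that the data carry no spatial labels. A value function reveals the curve traced out by the index and an eigenfunction as the state varies, but not which state belongs to which point of the curve. Two value functions give two such curves, and we are not told which of their points correspond. We show that the correspondence solves a planar differential equation involving only the data and the ratio of the rates. Its coefficients are monotone functions which may be singular or discontinuous, so the usual uniqueness theorems do not apply. However, the equation is cooperative, and this yields uniqueness on the side of the starting point where stopping takes place. It also shows that the correspondences of two non-negative models either coincide or meet at most once after the start, which is what allows us to identify unknown discount rates. Comparison for cooperative systems is a classical idea of M\"uller and Kamke, see Smith \cite{Smith}; we prove the non-smooth version that we need.

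Two discount rates have been used in other identification problems. The closest result we know is due to Newton and Vega Coso \cite{NV1,NV2}. They recover smooth drift and diffusion coefficients from exit probabilities under resetting at two known rates, observed as functions of the starting position. Cao, Cohen and Szpruch \cite{CCS} recover the reward in a regularised Markov decision process with known dynamics from the policies of two agents with different discount factors. In both cases the observations are indexed by the state, so the question of correspondence does not arise. For general Markov decision processes, even state-indexed values at all discount factors need not determine the dynamics, see Letcher et al.\ \cite[Proposition 12]{Letcher}. Recovering a discount factor from a single additional restriction on behaviour is a familiar theme in dynamic discrete choice, where Abbring and Daljord \cite{AD} show that a finite set of candidates may remain. In our setting the comparison principle leaves only one.

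\section{Forward and inverse problems with two discount rates}

Let $X$ be a regular diffusion without killing on an interval $I$ with end-points $a<b$. Its generator is $\frac12\frac{d}{dm}\frac{d}{ds}$. The scale function $s$ is continuous and strictly increasing, and the speed measure $m$ is a Radon measure with full support on $(a,b)$. Both may be singular and $m$ may have atoms. We identify $(s,m)$ with $(Cs+C',m/C)$ for $C>0$, since these describe the same process. We refer to Borodin and Salminen \cite[Chapter II]{BS} for the basic theory.

For a discount rate $\rho>0$ the {\it forward problem} is to calculate
\begin{equation}\label{eq:V}
V(\theta)=\sup_\tau \E_{X_0}\left[\int_0^\tau e^{-\rho t}X_t\,dt+e^{-\rho\tau}\theta\right],\qquad\theta\in\R,
\end{equation}
where the stopping time $\tau$ may be infinite. A continuous, strictly monotone running reward $c$ is covered by applying our results to the diffusion $c(X)$. The following assumption is in force throughout.

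\begin{assumption}\label{ass}
The starting point $X_0$ lies in $(a,b)$ and $b$ is inaccessible. Either $a$ is inaccessible, or it is a finite point of $I$ at which $X$ is absorbed or is reflected, instantaneously or slowly. For each rate considered and each $x\in I$, $\E_x\int_0^\infty e^{-\rho t}|X_t|\,dt<\infty$.
\end{assumption}

As usual, an accessible end-point $a$ is called {\it regular} if $m((a,X_0))<\infty$ and {\it exit} otherwise. We write $H_x$ for the first hitting time of $x$.

In the {\it inverse problem} we are given two functions $V_1$ and $V_2$. A {\it solution} is a triple $(X,\rho_1,\rho_2)$, with $0<\rho_1<\rho_2$, such that $V_i$ is the value function (\ref{eq:V}) at rate $\rho_i$. The state space and the starting point are part of the solution. A solution is {\it non-negative} if $I\subseteq[0,\infty)$. Two diffusions {\it agree below the starting point} if they have the same $a$ and $X_0$, and the same scale function and speed measure on $(a,X_0)$.

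\begin{definition}
A pair $(\theta_1,\theta_2)$ is a {\it tie} for a solution if there is an $x\in(a,X_0)$ such that $H_x$ is optimal both for $(\rho_1,\theta_1)$ and for $(\rho_2,\theta_2)$. Two ties are {\it distinct} if they belong to different levels $x$.
\end{definition}

A tie records only that the two investors quit together. It does not record when or where. We will see that whether two ties are distinct can be read off from $V_1$.

There is one trivial source of non-uniqueness. For $k>0$, the {\it change of time unit}
\begin{equation}\label{eq:unit}
\big((X_t)_{t\ge0},\rho_1,\rho_2\big)\longmapsto\big((kX_{kt})_{t\ge0},k\rho_1,k\rho_2\big)
\end{equation}
preserves both value functions and all ties.

\begin{example}\label{ex:gbm}
Let $dX_t=X_t\,dB_t$, where $B$ is a Brownian motion, and let $X_0=1$, $\rho_1=1$ and $\rho_2=3$. Then
\[
V_1(\theta)=1+\frac{\theta^2}{4}\quad(0\le\theta\le2),\qquad V_2(\theta)=\frac{1+4\theta^3}{3}\quad(0\le\theta\le\tfrac12).
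\]
Each $V_i$ is constant for $\theta\le 0$ and equals $\theta$ to the right of the stated interval. The function $V_1$ appears in \cite[Section 4]{Klimmek}, where a different consistent diffusion is given for each index $2x^\alpha$ on $(0,1]$, $0<\alpha\le1$. We will see that, for these rates and this starting point, $V_2$ removes all of this freedom.
\end{example}

\subsection{Summary of the main results}

All statements are under Assumption \ref{ass}.

\medskip\noindent
{\bf Uniqueness (Theorem \ref{t:unique}):} {\it The functions $V_1,V_2$ and the numbers $\rho_1,\rho_2,X_0$ determine the diffusion below its starting point.}

\medskip\noindent
{\bf Unknown rates and starting point (Theorem \ref{t:ties}):} {\it Among non-negative solutions, $V_1$ and $V_2$ together with any three of the five items
\[
\rho_1,\qquad\rho_2,\qquad X_0,\qquad\text{a tie},\qquad\text{a second, distinct tie}
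\]
determine both rates, the starting point and the diffusion below it. If a solution has a regular lower end-point, this counts as one of the ties. In general two items do not suffice (Example \ref{ex:sharp}).}

\medskip\noindent
{\bf Existence (Theorem \ref{t:exist}):} {\it For given rates and starting point, two differentiable functions of the appropriate convex shape are the values of a diffusion if and only if the planar system (\ref{eq:ode}) has a solution satisfying explicit bounds and monotonicity conditions. Below the starting point the diffusion is then given by (\ref{eq:K}) and (\ref{eq:recover}).}

\medskip
Above the starting point the two valuations see only four numbers (Remark \ref{r:above}). If both end-points are inaccessible, adding the values of the option to enter the project determines the whole diffusion (Corollary \ref{c:entry}).

\section{The forward problem: matching two investors}

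\subsection{What one value function reveals}

Fix $\rho>0$. Let $\phi$ be the decreasing eigenfunction with $\phi(X_0)=1$, so that $\E_y[e^{-\rho H_x}]=\phi(y)/\phi(x)$ for $x\le y$. For $x\in(a,b)$ put
\begin{equation}\label{eq:index}
M(x)=\int_{[x,b)}\phi\,dm,\qquad N(x)=\int_{[x,b)}y\,\phi(y)\,m(dy),\qquad\theta^*(x)=\frac{N(x)}{\rho M(x)}.
\end{equation}
We use two standard facts from \cite[Chapter II]{BS}. First, $d\phi/ds$ vanishes at the inaccessible end-point $b$, so the equation $\frac12\frac{d}{dm}\frac{d}{ds}\phi=\rho\phi$ integrates to
\begin{equation}\label{eq:dphi}
d\phi=-2\rho M\,ds.
\end{equation}
Second, the diffusion killed at $x$ has the Green function $2\phi(y)\phi(v)\int_x^{y\wedge v}\phi^{-2}ds$ with respect to $m$, for $y,v\ge x$. By Fubini's theorem and (\ref{eq:dphi}), for $a<x<y<b$ and $f\ge0$,
\begin{equation}\label{eq:green}
\E_y\int_0^{H_x}e^{-\rho t}f(X_t)\,dt=\phi(y)\int_x^y\frac{\int_{[v,b)}f\phi\,dm}{\rho M(v)}\;d\Big(\frac1\phi\Big)(v).
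\end{equation}
In particular $N$ is finite. Since $\rho\theta^*(x)$ is the mean of $\phi\,dm$ normalised on $[x,b)$, the function $\theta^*$ is strictly increasing and left-continuous, and $\rho\theta^*(x)>x$.

The next lemma identifies $\theta^*$ as the indifference index. It is essentially known, compare \cite{Karatzas} and \cite[Section 3]{Klimmek}, and the proof follows the threshold argument of the latter. Let $L=\log\phi(a+)$, which is finite exactly when $a$ is accessible.

\begin{lemma}\label{l:forward}
The function $V$ is convex, non-decreasing and bounded below, and $V(\theta)=\theta$ for $\theta\ge\theta^*(X_0)$.
\begin{enumerate}
\item[i)] For $x\in(a,X_0)$, $H_x$ is optimal if and only if $\theta^*(x)\le\theta\le\theta^*(x+)$. In that case $V'(\theta)=1/\phi(x)$.
\item[ii)] If $a$ is inaccessible then $V$ is continuously differentiable. If $a$ is accessible then $V$ has exactly one corner, at which its slope jumps from $0$ to $e^{-L}$.
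\end{enumerate}
Hence $V$ determines $L$, and the function
\begin{equation}\label{eq:Q}
Q(\ell)=\min\{\theta:V'(\theta+)\ge e^{-\ell}\},\qquad0\le\ell<L,
\end{equation}
is strictly decreasing and right-continuous, with $Q(\log\phi(x))=\theta^*(x)$ for $x\in(a,X_0]$.
\end{lemma}

\begin{proof}
Let $R(x)=\E_x\int_0^\infty e^{-\rho t}X_t\,dt$ and $F_\theta=(\theta-R)/\phi$. The function $V$ is a supremum of non-decreasing affine functions, one of which is the constant $R(X_0)$. By the strong Markov property the payoff of $\tau$ is
\[
R(X_0)+\E_{X_0}\big[e^{-\rho\tau}\phi(X_\tau)F_\theta(X_\tau);\ \tau<\infty\big].
\]
Since $e^{-\rho t}\phi(X_t)$ is a positive supermartingale, $V(\theta)\le R(X_0)+(\sup_I F_\theta)^+$. For $x\le X_0$ the payoff of $H_x$ is $R(X_0)+F_\theta(x)$.

With $f(v)=v$, the left side of (\ref{eq:green}) is $R(y)-R(x)\phi(y)/\phi(x)$. Thus $d(R/\phi)=\theta^*\,d(1/\phi)$, and so
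\[
dF_\theta=(\theta-\theta^*)\,d(1/\phi),\qquad dR=\phi\,(\theta^*-R)\,d(1/\phi).
\]
Coupling two copies of $X$ when they meet shows that $R$ is non-decreasing. The second identity and left-continuity then give $\theta^*\ge R$.

Let $x\in(a,X_0]$ and $\theta\in[\theta^*(x),\theta^*(x+)]$. By the first identity $F_\theta$ has its global maximum at $x$, and this maximum is non-negative. So $H_x$ is optimal and $1/\phi(x)$ is a subgradient of $V$ at $\theta$. If $x<X_0$ and $\theta$ lies outside this interval, a neighbouring threshold is strictly better. Taking $x=X_0$ gives $V(\theta)=\theta$ at $\theta=\theta^*(X_0)$. This persists for larger $\theta$, because $V(\theta)-\theta$ is non-negative and non-increasing. As $\theta^*$ is strictly increasing, the subgradients we have found depend continuously on $\theta\in(\theta^*(a+),\infty)$. Hence $V$ is continuously differentiable there, and $V'(\theta)\to e^{-L}$ as $\theta\downarrow\theta^*(a+)$.

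It remains to consider $\theta\le\theta^*(a+)$. If $L=\infty$, convexity and monotonicity force $V$ to be constant on this range. If $L<\infty$, then $F_\theta$ is maximal at $a$. Comparing $H_a$ with $\tau=\infty$ gives $V(\theta)=R(X_0)+e^{-L}(\theta-R(a))^+$, and $R(a)\le\theta^*(a+)$. This proves ii), and the last assertion follows from i).
\end{proof}

\subsection{The matching function}

Now fix $\rho_1<\rho_2$ and let $\lambda=\rho_2/\rho_1$. A subscript $i$ refers to the rate $\rho_i$, and from here on $L$ means $L_1$. We label the states $x\in(a,X_0]$ by $\ell=\log\phi_1(x)\in[0,L)$, and write $x=\xi(\ell)$ for the inverse map. Thus $\ell$ increases as the state moves down.

\begin{definition}
The {\it matching function} is $u(\ell)=\log\phi_2(\xi(\ell))$.
\end{definition}

It is an increasing homeomorphism from $[0,L)$ onto $[0,L_2)$. By Lemma \ref{l:forward}, $(\theta_1,\theta_2)$ is a tie if and only if
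\begin{equation}\label{eq:tie}
V_1'(\theta_1)=e^{-\ell}\quad\text{and}\quad V_2'(\theta_2)=e^{-u(\ell)}\quad\text{for some }\ell\in(0,L).
\end{equation}
So a tie reveals one point of the graph of $u$, and distinct ties reveal different points.

With $x=\xi(\ell)$, define
\[
h(\ell)=\frac{M_1(x)}{\phi_1(x)},\qquad q(\ell)=\lambda\,\frac{M_2(x)\phi_1(x)}{M_1(x)\phi_2(x)},\qquad P(\ell)=Q_2(u(\ell))=\theta_2^*(x).
\]
These functions are right-continuous and locally of bounded variation. Let $\mu$ be the image of $m|_{(a,X_0)}$ on $(0,L)$. By (\ref{eq:dphi}), $du=q\,d\ell$, so $q$ is the right derivative of $u$. At $x=\xi(\ell)$ we have
\begin{equation}\label{eq:MN}
M_1=e^\ell h,\qquad\lambda M_2=e^uqh,\qquad N_1=\rho_1e^\ell hQ_1,\qquad N_2=\rho_1e^uqhP.
\end{equation}
Differentiating, and using (\ref{eq:index}), we obtain the following identities between measures on $(0,L)$:
\begin{align}
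dh+h\,d\ell&=d\mu,& d(qh)+q^2h\,d\ell&=\lambda\,d\mu,\label{eq:mass}\\
d(hQ_1)+hQ_1\,d\ell&=\rho_1^{-1}\xi\,d\mu,& d(qhP)+q^2hP\,d\ell&=\rho_1^{-1}\xi\,d\mu.\label{eq:moment}
\end{align}

\begin{lemma}\label{l:bounds}
We have $1<q<\lambda$ and $\xi<\rho_2P<\rho_1Q_1$. Moreover:
\begin{enumerate}
\item[i)] $\lambda-q$ and $Q_1-\lambda P$ are bounded away from zero on compact subsets of $[0,L)$.
\item[ii)] As $\ell\uparrow L$, both have finite positive limits if $a$ is regular, and both tend to zero if $a$ is exit.
\item[iii)] If $X$ is non-negative then $Q_1-qP>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x<y$ we have $\E_y[e^{-\rho_1H_x}]>\E_y[e^{-\rho_2H_x}]$, so $\phi_1/\phi_2$ is strictly increasing. Hence $\phi_1\,dm$ normalised on $[x,b)$ has a strictly larger mean than $\phi_2\,dm$ normalised on $[x,b)$. This gives $\rho_1Q_1>\rho_2P>\xi$. The function $G(y)=\phi_1(y)/\phi_1(x)-\phi_2(y)/\phi_2(x)$ is positive for $y>x$, and
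\[
(\lambda-q)h=\lambda\int_{[x,b)}G\,dm,\qquad\rho_1(Q_1-qP)h=\int_{[x,b)}y\,G(y)\,m(dy).
\]
This proves $q<\lambda$ and iii).

Next let $\omega=\rho_2M_2\phi_1-\rho_1M_1\phi_2$. By (\ref{eq:dphi}), $d(\phi_1/\phi_2)=2\omega\phi_2^{-2}ds$ and $d\omega=-(\rho_2-\rho_1)\phi_1\phi_2\,dm$. So $\omega$ is non-negative $ds$-almost everywhere and strictly decreasing on $(a,b)$. It is therefore positive, which says that $q>1$.

Taking a left limit in $\ell$ amounts to replacing $[x,b)$ by $(x,b)$, and the strict inequalities in the first paragraph survive this change. A right-continuous function which is positive and has positive left limits is bounded away from zero on compact sets. This proves i). If $a$ is regular, the same argument applies to the integrals over $(a,b)$, which are finite. If $a$ is exit, then $M_i(x)\sim\phi_i(a)\,m([x,X_0))$ and $N_i(x)/M_i(x)\to a$ as $x\downarrow a$. This proves ii).
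\end{proof}

The starting point fixes the initial slope of the matching function. Put
\begin{equation}\label{eq:r}
r=\frac{\rho_2Q_2(0)-X_0}{\rho_1Q_1(0)-X_0}\in(0,1),\qquad\Delta_i(v)=Q_i(0)-Q_i(v).
\end{equation}

\begin{lemma}\label{l:slope}
We have
\[
q(0)=\lim_{\ell\downarrow0}\frac1\ell\inf\{v>0:v\Delta_2(v)\ge r\,\ell\Delta_1(\ell)\}.
\]
In particular, for given $V_1$ and $V_2$, the slope $q(0)$ depends only on $r$ and is non-decreasing in $r$.
\end{lemma}

\begin{proof}
The product rule applied to (\ref{eq:mass}) and (\ref{eq:moment}) gives
\[
\rho_1h(\ell-)\,dQ_1=(\xi-\rho_1Q_1)\,d\mu,\qquad\rho_1(qh)(\ell-)\,dP=(\xi-\rho_2P)\,d\mu.
\]
All the coefficients are right-continuous at $0$, and $\mu((0,\ell])>0$. Therefore $\Delta_2(u(\ell))/\Delta_1(\ell)\to r/q(0)$ as $\ell\downarrow0$. Since $u(\ell)/\ell\to q(0)$, we find that $u(\ell)\Delta_2(u(\ell))\sim r\ell\Delta_1(\ell)$.

Let $k>q(0)$. Since $\Delta_2$ is increasing, for small $\ell$ we have
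\[
k\ell\,\Delta_2(k\ell)\ge\frac{k\ell}{u(\ell)}\,u(\ell)\Delta_2(u(\ell))>r\ell\Delta_1(\ell).
\]
For $0<k<q(0)$ both inequalities are reversed. The result follows because $v\Delta_2(v)$ is increasing.
\end{proof}

\subsection{Eliminating the diffusion}

Subtracting the two equations in (\ref{eq:moment}) removes $\xi\,d\mu$, and a linear combination of those in (\ref{eq:mass}) removes $d\mu$. The quotient of the two resulting quantities satisfies a closed equation. We carry out the calculation with a trial ratio $\Lambda\ge\lambda$, since we shall compare solutions with different discount rates.

\begin{proposition}\label{p:system}
For $\Lambda\ge\lambda$ let $z_\Lambda=(Q_1-qP)/(\Lambda-q)$. Then
\begin{equation}\label{eq:sub}
q\,(z_\Lambda-P)=\Lambda z_\Lambda-Q_1,\qquad dz_\Lambda=-(\Lambda z_\Lambda-Q_1)\,\frac{q-1}{\Lambda-q}\,d\ell-d\nu.
\end{equation}
Here $\nu=0$ if $\Lambda=\lambda$. If $\Lambda>\lambda$ and $X$ is non-negative, then $\nu$ is a positive measure which charges every open subinterval of $(0,L)$.
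\end{proposition}

\begin{proof}
The first identity is a rearrangement of the definition. It implies
\begin{equation}\label{eq:alg}
Q_1-q^2P=(\Lambda-q^2)z_\Lambda+(q-1)(\Lambda z_\Lambda-Q_1).
\end{equation}
Put $A=(\Lambda-q)h$ and $D=(Q_1-qP)h$, so that $z_\Lambda=D/A$. By (\ref{eq:mass}) and (\ref{eq:moment}),
\begin{equation}\label{eq:AD}
dA=-(\Lambda-q^2)h\,d\ell+(\Lambda-\lambda)\,d\mu,\qquad dD=-(Q_1-q^2P)h\,d\ell.
\end{equation}
The function $D$ is continuous and $A$ is locally bounded away from zero. Hence
\[
dz_\Lambda=\frac{dD}{A}-\frac{D\,dA}{A(\ell)A(\ell-)}
=\frac{(\Lambda-q^2)z_\Lambda-(Q_1-q^2P)}{\Lambda-q}\,d\ell-\frac{(\Lambda-\lambda)D}{A(\ell)A(\ell-)}\,d\mu.
\]
Now use (\ref{eq:alg}) for the first term and Lemma \ref{l:bounds} iii) for the second.
\end{proof}

Write $z=z_\lambda$. By Lemma \ref{l:bounds},
\begin{equation}\label{eq:zP}
z-P=\frac{Q_1-\lambda P}{\lambda-q}>0.
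\end{equation}
So $(u,z)$ is locally Lipschitz and, for almost every $\ell$,
\begin{equation}\label{eq:ode}
u'=\frac{\lambda z-Q_1(\ell)}{z-Q_2(u)},\qquad z'=-\big(\lambda z-Q_1(\ell)\big)\,\frac{u'-1}{\lambda-u'}.
\end{equation}
This system contains nothing but $\lambda$ and the functions $Q_1,Q_2$, which are read off from $V_1,V_2$. Once $u$ is known the diffusion can be written down.

\begin{proposition}\label{p:recover}
There is a constant $C>0$ such that $K=M_1\circ\xi$ is given by
\begin{equation}\label{eq:K}
K(\ell)=\frac{C}{\lambda-q(\ell)}\exp\left(\int_0^\ell\frac{q(v)(q(v)-1)}{\lambda-q(v)}\,dv\right),
\end{equation}
and on $(0,L)$,
\begin{equation}\label{eq:recover}
\xi\,dK=\rho_1\,d(Q_1K),\qquad d\mu=e^{-\ell}\,dK,\qquad d(s\circ\xi)=-\frac{e^\ell\,d\ell}{2\rho_1K}.
\end{equation}
Consequently, two solutions of the same inverse problem with the same $\lambda$ and the same $u$ have equal rates and agree below the starting point, after a change of time unit in one of them.
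\end{proposition}

\begin{proof}
Take $\Lambda=\lambda$ in (\ref{eq:AD}). The function $e^\ell A=(\lambda-q)K$ is then locally Lipschitz with logarithmic derivative $1-(\lambda-q^2)/(\lambda-q)=q(q-1)/(\lambda-q)$. This is (\ref{eq:K}). The identities (\ref{eq:recover}) restate (\ref{eq:index}) and (\ref{eq:dphi}).

The map (\ref{eq:unit}) preserves $\lambda$ and $u$, so for the last assertion we may assume that the rates are equal. The two functions $K$ are then proportional. Since $dK$ has full support and $\xi$ is continuous, the first identity in (\ref{eq:recover}) determines $\xi$, and with it $X_0=\xi(0)$ and $a=\xi(L-)$. The other two determine $(s,m)$ on $(a,X_0)$, with $C$ affecting only the normalisation.
\end{proof}

\section{The inverse problem}

\subsection{Setup}

Let $(X,\rho_1,\rho_2)$ and $(\tilde X,\tilde\rho_1,\tilde\rho_2)$ be two solutions for the same $V_1$ and $V_2$. A tilde marks the quantities of the second solution. By Lemma \ref{l:forward} the solutions share $L$, $L_2$, $Q_1$ and $Q_2$. In particular their lower end-points are either both accessible or both inaccessible. Until the end of Section \ref{s:comparison} we make the following assumption.

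\begin{assumption}\label{ass:order}
Either $\lambda=\tilde\lambda$, or $\lambda>\tilde\lambda$ and $\tilde X$ is non-negative.
\end{assumption}

Apply Proposition \ref{p:system} to both solutions with $\Lambda=\lambda$. For the second solution this gives a function $\tilde z_\lambda$ and a measure $\tilde\nu\ge0$. Set
\[
\eps=u-\tilde u,\qquad\delta=z-\tilde z_\lambda,\qquad\pi=Q_2(\tilde u)-Q_2(u).
\]
There is no bound for $\pi$ in terms of $\eps$, since $Q_2$ may be singular or have jumps. We will use two properties instead. First, $\pi$ has the same sign as $\eps$, because $Q_2$ is strictly decreasing. Second,
\begin{equation}\label{eq:pi}
\eps(\ell_*)=0\text{ for some }\ell_*\in(0,L)\quad\text{implies}\quad\pi(\ell_*-)=0,
\end{equation}
because $u$ and $\tilde u$ both approach their common value strictly from below.

\subsection{A comparison principle}\label{s:comparison}

\begin{lemma}\label{l:linear}
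There are positive functions $k_1,\dots,k_4$ such that, everywhere on $[0,L)$,
\begin{equation}\label{eq:eps}
q-\tilde q=k_1\delta-k_2\pi,
\end{equation}
and, as measures,
\begin{equation}\label{eq:delta}
d\delta=(k_3\pi-k_4\delta)\,d\ell+d\tilde\nu.
\end{equation}
The $k_j$ are bounded, and bounded away from zero, on compact subsets of $[0,L)$. If both lower end-points are regular, this holds on the whole of $[0,L)$.
\end{lemma}

\begin{proof}
Subtract the first identity in (\ref{eq:sub}) for the second solution from that for the first. Since $\tilde z_\lambda-\tilde P=z-P-\delta-\pi$, the result is $(q-\tilde q)(z-P)+\tilde q(\delta+\pi)=\lambda\delta$. This is (\ref{eq:eps}), with
\[
k_1=\frac{\lambda-\tilde q}{z-P},\qquad k_2=\frac{\tilde q}{z-P}.
\]
Let $g(v)=(v-1)/(\lambda-v)$. The second identity in (\ref{eq:sub}) gives
\[
d\delta=-\big[(\lambda z-Q_1)(g(q)-g(\tilde q))+\lambda g(\tilde q)\delta\big]\,d\ell+d\tilde\nu.
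\]
The first term in the bracket equals $k_0(q-\tilde q)$, where
\[
k_0=\frac{(\lambda-1)\,q\,(z-P)}{(\lambda-q)(\lambda-\tilde q)}.
\]
Substituting (\ref{eq:eps}) gives (\ref{eq:delta}) with $k_3=k_0k_2$ and $k_4=k_0k_1+\lambda g(\tilde q)$. The bounds follow from Lemma \ref{l:bounds}, (\ref{eq:zP}) and $\lambda-\tilde q\ge\tilde\lambda-\tilde q$.
\end{proof}

\begin{proposition}\label{p:compare}
Suppose that $u(\ell_0)=\tilde u(\ell_0)$ and $q(\ell_0)\ge\tilde q(\ell_0)$ for some $\ell_0\in[0,L)$.
\begin{enumerate}
\item[i)] If $\lambda=\tilde\lambda$ and $q(\ell_0)=\tilde q(\ell_0)$, then $u=\tilde u$ on $[\ell_0,L)$.
\item[ii)] Otherwise $u>\tilde u$ on $(\ell_0,L)$, and neither solution has a regular lower end-point.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\pi(\ell_0)=0$, so $\delta(\ell_0)\ge0$ by (\ref{eq:eps}), with equality exactly when $q(\ell_0)=\tilde q(\ell_0)$. Let $J(\ell)=\exp\int_{\ell_0}^\ell k_4$. By (\ref{eq:delta}),
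\begin{equation}\label{eq:voc}
J(\ell)\delta(\ell)=\delta(\ell_0)+\int_{\ell_0}^\ell Jk_3\pi+\int_{(\ell_0,\ell]}J\,d\tilde\nu.
\end{equation}

We first show that $\eps\ge0$. Write $f^-=\max(-f,0)$ and work on a compact interval $[\ell_0,\ell_1]\subset[0,L)$. By (\ref{eq:voc}) there is a constant $C_1$ with
\begin{equation}\label{eq:g1}
\delta^-(\ell)\le C_1\int_{\ell_0}^\ell\pi^-.
\end{equation}
The function $\eps$ is Lipschitz with derivative $q-\tilde q$, and $\pi$ has the sign of $\eps$. So, almost everywhere,
\[
(\eps^-)'=1_{\{\eps<0\}}(k_2\pi-k_1\delta)\le k_1\delta^--k_2\pi^-.
\]
Integrating,
\begin{equation}\label{eq:g2}
\eps^-(\ell)+\int_{\ell_0}^\ell k_2\pi^-\le\int_{\ell_0}^\ell k_1\delta^-.
\end{equation}
Thus the irregular term on the right of (\ref{eq:g1}) is controlled by (\ref{eq:g2}). As $k_2$ is bounded away from zero, the two inequalities give $\delta^-(\ell)\le C_2\int_{\ell_0}^\ell\delta^-$. Gronwall's lemma gives $\delta^-=0$, and then (\ref{eq:g2}) gives $\eps^-=0$. In case i) the two solutions may be interchanged, so $\eps=0$.

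In case ii), either $\delta(\ell_0)>0$ or $\tilde\nu$ charges every interval. Since $\pi\ge0$, (\ref{eq:voc}) gives
\begin{equation}\label{eq:pos}
J(\ell)\delta(\ell)\ge\delta(\ell_0)+\tilde\nu((\ell_0,\ell])>0,\qquad\ell_0<\ell<L.
\end{equation}
Suppose that $\eps(\ell_*)=0$ for some $\ell_*\in(\ell_0,L)$. By (\ref{eq:pi}), (\ref{eq:eps}) and (\ref{eq:pos}), $q>\tilde q$ on a left neighbourhood of $\ell_*$. Then $\eps<0$ there, a contradiction.

Finally suppose, still in case ii), that at least one lower end-point is regular. Then $L<\infty$ and $\eps(L-)=L_2-L_2=0$. Since $\eps>0$ on $(\ell_0,L)$, we cannot have $q>\tilde q$ throughout a left neighbourhood of $L$. There are three possibilities.

If both end-points are regular, then $J$ is bounded, the bounds on the $k_j$ hold up to $L$, and $\pi(L-)=0$ because $Q_2(L_2-)$ is finite. So (\ref{eq:eps}) and (\ref{eq:pos}) give $q>\tilde q$ near $L$.

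If $a$ is exit and $\tilde a$ is regular, Lemma \ref{l:bounds} gives $q(L-)=\lambda\ge\tilde\lambda>\tilde q(L-)$. Again $q>\tilde q$ near $L$.

If $a$ is regular and $\tilde a$ is exit, Lemma \ref{l:bounds} gives
\[
0=Q_1(L-)-\tilde\lambda Q_2(L_2-)\ge Q_1(L-)-\lambda Q_2(L_2-)>0,
\]
where we used that $Q_2\ge0$ when $\lambda>\tilde\lambda$. Each possibility is contradictory.
\end{proof}

\subsection{Recovering the diffusion, the rates and the starting point}

\begin{theorem}\label{t:unique}
Two solutions of the same inverse problem with the same $\rho_1$, $\rho_2$ and $X_0$ have the same matching function and agree below the starting point.
\end{theorem}

\begin{proof}
They have the same $\lambda$ and the same $r$, so $q(0)=\tilde q(0)$ by Lemma \ref{l:slope}. Proposition \ref{p:compare} i) with $\ell_0=0$ gives $u=\tilde u$. Now apply Proposition \ref{p:recover}.
\end{proof}

Both indifference indices are recovered on $(a,X_0]$ as well, since $\theta_1^*\circ\xi=Q_1$ and $\theta_2^*\circ\xi=Q_2\circ u$.

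\begin{example}\label{ex:recover}
Take $V_1$ and $V_2$ from Example \ref{ex:gbm}, with $\rho_1=1$, $\rho_2=3$ and $X_0=1$. Then $Q_1(\ell)=2e^{-\ell}$, $Q_2(v)=\frac12e^{-v/2}$ and $r=\frac12$. Lemma \ref{l:slope} gives $q(0)=2$, so $z(0)=1$, and (\ref{eq:ode}) is solved by $u=2\ell$, $z=e^{-\ell}$. With $C=\frac12$ we have $K=\frac12e^{2\ell}$. Now (\ref{eq:recover}) gives $\xi=e^{-\ell}$, $m(dx)=x^{-2}dx$ and $s(x)=x$ on $(0,1)$, as it should.
\end{example}

We next drop the requirement that the three numbers be known.

\begin{theorem}\label{t:ties}
Consider two non-negative solutions of the same inverse problem. Let $n$ be the number of distinct ties that they have in common, increased by one if at least one of them has a regular lower end-point.
\begin{enumerate}
\item[i)] If $n\ge2$ then, after a change of time unit, they have the same rates and agree below the starting point.
\item[ii)] Suppose that $j\ge1$ of the equalities $\rho_1=\tilde\rho_1$, $\rho_2=\tilde\rho_2$, $X_0=\tilde X_0$ hold and that $j+n\ge3$. Then all three hold and the solutions agree below the starting point.
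\end{enumerate}
If $\rho_1=\tilde\rho_1$ and $\rho_2=\tilde\rho_2$, non-negativity is not needed.
\end{theorem}

\begin{proof}
By (\ref{eq:tie}), distinct common ties give distinct zeros of $\eps$ in $(0,L)$. We make the following observation. If Assumption \ref{ass:order} holds, $n\ge1$ and $q(0)\ge\tilde q(0)$, then alternative ii) of Proposition \ref{p:compare} is impossible for $\ell_0=0$. Hence $\lambda=\tilde\lambda$ and $u=\tilde u$, and Proposition \ref{p:recover} applies. When $\lambda=\tilde\lambda$ we can arrange that $q(0)\ge\tilde q(0)$ by relabelling, and Assumption \ref{ass:order} holds with no sign condition. Together with Theorem \ref{t:unique}, this proves the last sentence of the theorem.

i) Label the solutions so that $\lambda\ge\tilde\lambda$. By the observation, we need only exclude the case $\lambda>\tilde\lambda$, $q(0)<\tilde q(0)$. In this case $\eps$ is negative immediately to the right of $0$. Since $n\ge2$ there is a common tie, so $\eps$ has a first zero $\ell_0\in(0,L)$.

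If $\delta(\ell_0-)<0$, then (\ref{eq:pi}) and (\ref{eq:eps}) would give $q<\tilde q$, and hence $\eps>0$, just to the left of $\ell_0$. So $\delta(\ell_0-)\ge0$. By (\ref{eq:delta}) the jumps of $\delta$ are upwards, so $\delta(\ell_0)\ge0$. Since $\pi(\ell_0)=0$, it follows that $q(\ell_0)\ge\tilde q(\ell_0)$. By Proposition \ref{p:compare} ii), $\eps$ has no later zero and neither end-point is regular. Thus $n\le1$, a contradiction.

ii) The case $j=3$ is Theorem \ref{t:unique}. If $j=1$, then i) applies. The given equality forces $k=1$ in (\ref{eq:unit}), because $\rho_1$, $\rho_2$ and $X_0$ are positive.

If $j=2$, we may label the solutions so that $\rho_1\le\tilde\rho_1$, $\rho_2\ge\tilde\rho_2$ and $X_0\le\tilde X_0$. Then $\lambda\ge\tilde\lambda$. Since $0<\tilde X_0<\tilde\rho_2Q_2(0)<\tilde\rho_1Q_1(0)$,
\[
r\ge\frac{\tilde\rho_2Q_2(0)-X_0}{\tilde\rho_1Q_1(0)-X_0}\ge\tilde r.
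\]
Lemma \ref{l:slope} gives $q(0)\ge\tilde q(0)$, so the observation applies. Again $k=1$.
\end{proof}

For example, suppose that the reward is absorbed at zero, and that zero is a regular boundary. Then the two valuations, the current reward and either investor's discount rate determine the other investor's rate. No stopping decision has to be observed.

To see the diffusion above its starting point we use the option to enter the project at a cost $\theta$. Its value at rate $\rho_i$ is
\[
W_i(\theta)=\sup_\tau\E_{X_0}\left[\int_\tau^\infty e^{-\rho_it}X_t\,dt-e^{-\rho_i\tau}\theta\right].
\]

\begin{corollary}\label{c:entry}
Among diffusions with both end-points inaccessible, the functions $V_1,V_2,W_1,W_2$ and the numbers $\rho_1,\rho_2,X_0$ determine the law of $X$.
\end{corollary}

\begin{proof}
The function $W_i(-\theta)$ differs by a constant from the value function (\ref{eq:V}) of $-X$. The constant is determined, since that value function equals $\theta$ for large $\theta$. Applying Theorem \ref{t:unique} to $X$ and to $-X$ gives $(s,m)$ on $(a,X_0)$ and on $(X_0,b)$, each up to normalisation. It remains to find the relative normalisation and $m(\{X_0\})$.

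Fix the normalisation below $X_0$. This fixes $M_1(X_0)=K(0)$ by (\ref{eq:recover}). The function $\phi_1$ is known on $[X_0,b)$, as it depends only on the diffusion above $X_0$. The identity
\[
\int_{(X_0,b)}(y-X_0)\phi_1(y)\,m(dy)=K(0)\big(\rho_1Q_1(0)-X_0\big)
\]
now fixes the normalisation above $X_0$, and $m(\{X_0\})=K(0)-\int_{(X_0,b)}\phi_1\,dm$.
\end{proof}

\subsection{Existence of consistent diffusions}

We now characterise the pairs of value functions of diffusions with inaccessible end-points. By Lemma \ref{l:forward} each function must be {\it admissible}, by which we mean convex, non-decreasing, continuously differentiable, bounded below and equal to $\theta$ for large $\theta$. For an admissible $V$, (\ref{eq:Q}) defines a strictly decreasing, right-continuous function $Q$ on $[0,\infty)$, and
\begin{equation}\label{eq:VQ}
V(\theta)=\int_0^\infty\max\{\theta,Q(\ell)\}\,e^{-\ell}\,d\ell.
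\end{equation}
Indeed, the two sides have the same derivative and agree for large $\theta$. Letting $\theta\to-\infty$ shows that $Q(\ell)e^{-\ell}$ is integrable.

\begin{theorem}\label{t:exist}
Let $V_1,V_2$ be admissible, let $0<\rho_1<\rho_2$ and let $X_0\in\R$. The inverse problem has a solution with these rates and this starting point if and only if (\ref{eq:ode}) has a locally Lipschitz solution $(u,z)$ on $[0,\infty)$, with $u(0)=0$ and $z>Q_2(u)$, such that the following conditions hold.
\begin{enumerate}
\item[i)] The function $q=(\lambda z-Q_1)/(z-Q_2(u))$ satisfies $1<q<\lambda$, and $1/(\lambda-q)$ is locally bounded.
\item[ii)] The function $K$ defined by (\ref{eq:K}) with $C=1$ is strictly increasing.
\item[iii)] $\rho_1\,d(Q_1K)=\xi\,dK$ on $(0,\infty)$ for a continuous, strictly decreasing function $\xi$ on $[0,\infty)$, and $\xi(0)=X_0<\rho_2Q_2(0)$.
\end{enumerate}
In that case there is a solution whose matching function is $u$ and whose lower end-point is $\xi(\infty)$.
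\end{theorem}

\begin{proof}
Necessity follows from Lemmas \ref{l:forward} and \ref{l:bounds} and Propositions \ref{p:system} and \ref{p:recover}. For sufficiency we construct the diffusion separately below and above $X_0$.

{\it Below $X_0$.} Let $a=\xi(\infty)$ and define $\mu$, $m$ and $s$ below $X_0$ by (\ref{eq:recover}). Put $P=Q_2(u)$, $h=e^{-\ell}K$, $A=(\lambda-q)h$ and $D=zA=(Q_1-qP)h$. By (\ref{eq:K}), $A$ is locally Lipschitz and $A'=-(\lambda-q^2)h$. The algebraic identity (\ref{eq:alg}) holds with $\Lambda=\lambda$, and with (\ref{eq:ode}) it gives $D'=-(Q_1-q^2P)h$. So (\ref{eq:AD}) holds with $\Lambda=\lambda$. The left-hand equations of (\ref{eq:mass}) and (\ref{eq:moment}) hold by the definition of $\mu$ and by iii). Since $qh=\lambda h-A$ and $qhP=hQ_1-D$, the right-hand equations follow.

{\it Above $X_0$.} We need a diffusion for which (\ref{eq:MN}) holds at $\ell=0$. Put
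\[
\alpha_1=\frac{q(0)}{\lambda-q(0)},\quad\beta_1=\frac1{q(0)-1},\quad\alpha_2=\alpha_1+1,\quad\beta_2=\beta_1+1,\quad\gamma=\beta_1-\alpha_1.
\]
Then $\alpha_1/\alpha_2=q(0)/\lambda$ and $\alpha_2\beta_2=\lambda\alpha_1\beta_1$. On the half-line $y\ge0$ take the Brownian motion with drift whose speed and scale measures are
\[
\alpha_1h(0)\,e^{\gamma y}\,dy\qquad\text{and}\qquad\frac{\beta_1}{2\rho_1h(0)}\,e^{-\gamma y}\,dy.
\]
Its decreasing eigenfunctions are $e^{-\beta_iy}$, and their integrals against the speed measure are $h(0)$ and $q(0)h(0)/\lambda$.

Let $d_i=\rho_iQ_i(0)-X_0$. By iii) and the identity $Q_1-\lambda P=(z-P)(\lambda-q)$, we have $d_1>d_2>0$. Set $c_0=d_1d_2/(d_1-d_2)$ and $\eta=\alpha_1-c_0/d_1$, and carry the half-line onto an interval $[X_0,b)$ by the map
\[
y\longmapsto X_0+c_0\int_0^ye^{\eta v}\,dv.
\]
The mean of this map under the exponential law of rate $\alpha_i$ is $X_0+c_0/(\alpha_i-\eta)=X_0+d_i$. So $\theta_i^*(X_0)=Q_i(0)$, and (\ref{eq:MN}) holds at $\ell=0$. The end-point $b$ is inaccessible.

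{\it Verification.} Join the two pieces, with $s$ continuous at $X_0$, and let $X$ be the resulting diffusion on $(a,b)$. Define $f_i=\phi_i$ on $[X_0,b)$, and $f_1(\xi(\ell))=e^\ell$, $f_2(\xi(\ell))=e^{u(\ell)}$. Integrating (\ref{eq:mass}) and (\ref{eq:moment}) from $0$ shows that (\ref{eq:MN}) holds for all $\ell$, if $M_i$ and $N_i$ are computed with $f_i$ in place of $\phi_i$. As $d(s\circ\xi)=-d\ell/(2\rho_1h)$, it follows that $f_i$ satisfies (\ref{eq:dphi}) on $(a,b)$. Thus $f_i$ and $\phi_i$ solve the same linear second-order equation and agree on $[X_0,b)$, so $f_i=\phi_i$. In particular $\phi_1(a+)=\infty$, and $a$ is inaccessible. Moreover $\theta_1^*\circ\xi=Q_1$ and $\theta_2^*\circ\xi=Q_2\circ u$.

We check the integrability condition in Assumption \ref{ass}, for which it is enough to consider $\rho_1$. Use (\ref{eq:green}) with $y=X_0$ and $x=\xi(\ell)$. For $f(v)=v^+$ the integrand is non-decreasing and finite, so the right side is bounded uniformly in $\ell$. For $f(v)=v$ the right side is $\int_0^\ell Q_1(v)e^{-v}dv$, which is also bounded. Since $|v|=2v^+-v$, monotone convergence gives $\E_{X_0}\int_0^\infty e^{-\rho_1t}|X_t|\,dt<\infty$. The strong Markov property extends this to every starting point.

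By Lemma \ref{l:forward} the value functions of $X$ are admissible and give rise to $Q_1$ and $Q_2$. By (\ref{eq:VQ}) they are $V_1$ and $V_2$.
\end{proof}

\begin{remark}
The criterion involves no free function or constant. The initial value $z(0)$ is fixed by Lemma \ref{l:slope}, and $\xi$ is a Radon--Nikodym derivative of known functions.
\end{remark}

\begin{remark}\label{r:above}
In the verification, the diffusion on $[X_0,b)$ entered only through the four numbers $M_i(X_0)$ and $N_i(X_0)$. So any solution with inaccessible end-points can be replaced above $X_0$ by an affine image of an arithmetic or geometric Brownian motion, without changing $V_1$ or $V_2$. The restriction to $(a,X_0)$ in Theorem \ref{t:unique} therefore cannot be removed.
\end{remark}

Our last example shows that the number three in Theorem \ref{t:ties} cannot be lowered.

\begin{example}\label{ex:sharp}
Take $V_1$ and $V_2$ from Example \ref{ex:gbm}, but leave the rates and the starting point free. In the variables $Z=e^\ell z$ and $p=e^\ell Q_2(u)$ the system (\ref{eq:ode}) is autonomous:
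\[
Z'=Z-(\lambda Z-2)\frac{q-1}{\lambda-q},\qquad p'=p\Big(1-\frac q2\Big),\qquad q=\frac{\lambda Z-2}{Z-p}.
\]
The initial condition is $p(0)=\frac12$, and $Z(0)$ is free. For $\lambda$ near $3$ there is an equilibrium $(Z,p)=(1,2-\lambda/2)$, at which $q=2$. At $\lambda=3$ it corresponds to geometric Brownian motion, and the Jacobian there is
\[
\begin{pmatrix}-6&-8\\-\frac12&-1\end{pmatrix},
\]
with trace $-7$ and determinant $2$. So the equilibrium is asymptotically stable, uniformly for $\lambda$ near $3$. Hence, if $(\lambda,Z(0))$ is close enough to $(3,1)$, the trajectory exists for all $\ell\ge0$ and stays in any prescribed neighbourhood of $(1,\frac12)$. In particular $z>Q_2(u)$ and condition i) of Theorem \ref{t:exist} holds.

Let $\kappa=K'/K=(q'+q(q-1))/(\lambda-q)$. Along a trajectory, $\kappa$ and $\kappa'$ are smooth functions of $(Z,p,\lambda)$, with values $2$ and $0$ at $(1,\frac12,3)$. So, for a small enough neighbourhood, $K$ is strictly increasing and
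\[
\xi=\rho_1\frac{(Q_1K)'}{K'}=2\rho_1e^{-\ell}\Big(1-\frac1\kappa\Big)
\]
decreases strictly to zero. Also $\xi(0)/\rho_1$ is close to $1$, while $\rho_2Q_2(0)/\rho_1$ is close to $\frac32$. Theorem \ref{t:exist} therefore gives a non-negative solution for every $(\rho_1,\lambda,Z(0))$ in an open set $O\subset\R^3$.

By Theorem \ref{t:unique}, different points of $O$ give different triples $(\rho_1,\rho_2,X_0)$. Now $\rho_1$, $\rho_2$, $X_0$ and $u(\ell)$, for any fixed $\ell>0$, are continuous functions on $O$. By invariance of domain no continuous map from $O$ to $\R^2$ is injective. So for any two of the five items in Section 2.1 there are two solutions which share those items but have different triples $(\rho_1,\rho_2,X_0)$. Taking the two items to be $\rho_1$ and a tie shows that $n\ge2$ is also needed in Theorem \ref{t:ties} i).
\end{example}

\section{Concluding remarks}

One valuation leaves a whole function undetermined, namely the indifference index. We have shown that, in the standard problem with a strictly monotone running reward, a second valuation at another discount rate reduces the freedom below the starting point to at most three numbers: the two rates and the starting point. For non-negative rewards two of these can be replaced by observations that the investors quit together. What remains is the unit of time.

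The argument uses the fact that the terminal reward does not depend on the state, since this makes the index a mean and leads to the cancellation in (\ref{eq:AD}). We make no claim for the general terminal rewards $G(x,\theta)$ of \cite{Klimmek}. We have also not shown that an exit boundary can serve as a tie, and the bounds used for a regular boundary degenerate there.

\end{document}
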